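# A Truthful Learning Approach to User-Centric Selection with Near-Optimal Regret and Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential user-centric selection, users with different movement costs share $M$ arms whose resources and rewards must be learned. This paper studies the case where the costs are private, fixed over time and reported once, while rewards are publicly observed. There are two challenges: *(1) a report steers exploration, and hence later payments; (2) VCG payments depend on markets with one user removed, which are never played.*

We design a deterministic polynomial-time mechanism, `OnLinVCG`, for costs with the gross substitutes property. This class contains all costs of users who pull one arm per slot. Truthful reporting is exactly dominant, and a truthful user who may stay idle never loses. With $K$ plays, $T$ slots and an expected subsidy of at most $B\ge2$, the regret is
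$$\tilde O\big(\min\{KT,\ MKT/B+\sqrt{MKT}+K\sqrt T\}\big).$$
For $M\ge2$, every individually rational mechanism with this subsidy has worst-case regret of this order, up to logarithms, even if the costs are public. Within the same bound, no coalition gains by leaving with the platform, and every user receives its VCG payoff under known parameters. Finally, every cost function that violates gross substitutes yields, after an additive shift, a two-user market in which the regret or this payoff error is $\Omega(T^{2/3})$.

## Introduction

In the multi-play multi-armed bandit (MP-MAB) model (Anantharam, Varaiya, and Walrand 1987), a decision maker pulls several arms per time slot and learns their rewards as it goes. Chen and Xie (2022) adapted the model to edge computing and ridesharing. Their plays are users, several users can share the random resources of an arm, and each user has its own cost of moving to each arm. The costs are assumed known, and the users are assumed to collaborate.

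However, users are independent parties, and they need a reason to collaborate.

**Example 1.** *A ridesharing platform sees requests and fares at pickup locations. Only a driver knows what it costs her to reach each location. She can misstate these costs, refuse to join if exploration loses her money, or form a group that makes a separate deal with the platform.*

With known parameters, the VCG mechanism (Vickrey 1961; Clarke 1971; Groves 1973) removes all three temptations. Running it in each slot on an optimistic index does not.

**Example 2.** *There are two slots and two arms with ample resources, so the VCG wage for a pull equals the arm's index. Suppose that an index is $1$ before the arm is sampled and $0.2$ afterwards. User 2 can reach only arm 1, at no cost. User 1 has costs $(0.1,0.05)$. If truthful, she pulls arm 2 twice and earns $0.95+0.15=1.1$. If she reports $(0.05,0.1)$, she pulls arm 1 and then arm 2, and earns $0.9+0.95=1.85$.*

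Exploring independently of the reports prevents this manipulation, but gives the $T^{2/3}$ regret of explore-then-commit. The first question is therefore: *Can a mechanism explore adaptively and remain exactly truthful?* Exploration can also lose money that no user volunteers to pay. The second question is: *How much regret and subsidy does voluntary collaboration require?* Our contributions are:

- We design `OnLinVCG` for fixed gross substitutes costs and public rewards. Each block of slots is exactly a VCG market whose prices do not depend on the reports. The prices involve samples that may never be drawn, but we prove that the market and all its sub-markets can be solved from the samples in hand (Lemma 5). The mechanism is truthful, individually rational and approximately in the core (Theorem 1).
- We determine the trade-off between regret and subsidy up to logarithmic factors (Corollary 1 and Theorem 2). The lower bound allows public costs. Hence truthfulness costs only logarithmic factors, in $M$, $K$, $T$ and $B$ simultaneously.
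- We show that gross substitutes is the boundary for learning VCG payoffs. Among cost classes that contain the one-play costs and are closed under additive shifts, regret and payoff error $\tilde O(\sqrt T)$ are jointly attainable exactly when all costs in the class are substitutes (Theorems 1 and 3).

## Related Work

**Modeling perspective.** Wang, Xie, and Lui (2022) study shareable arms with unknown deterministic capacities. Xie et al. (2026) add priorities to the model of Chen and Xie. With known costs, they prove regret bounds $\Omega(\sqrt{MKT})$ and $\tilde O(K\sqrt{MT})$. Xu et al. (2023) study selfish players on shareable arms, and Barnea, Schlisselberg, and Mansour (2026) study strategic collaboration in bandits. We know of no earlier truthful mechanism for the model of Chen and Xie.

**Incentive perspective.** In pay-per-click auctions, deterministic normalized mechanisms that are truthful for every time-indexed click table have regret $\Omega(T^{2/3})$ (Babaioff, Sharma, and Slivkins 2014; Devanur and Kakade 2009). Randomization gives $\tilde O(\sqrt T)$ regret with one private parameter per agent (Babaioff, Kleinberg, and Slivkins 2015). With several parameters, Babaioff, Kleinberg, and Slivkins (2013) improve on random allocation in a special case. In those auctions private values multiply the unknown means. Our costs are additive and our realizations are indexed by pulls, so the problems differ.

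Chen, Feng, and Zhao (2026) study bandit procurement with one additive cost per producer. Kandasamy et al. (2023) learn VCG from privately observed rewards, where the rate is $T^{2/3}$. The dynamic pivot mechanism (Bergemann and Välimäki 2010) requires a prior.

**Algorithmic perspective.** We borrow the following ideas.

- Pull-indexed realizations and nested confidence intervals appear in Babaioff, Kleinberg, and Slivkins (2015).
- Our bonus acts like inverse-gap weighting (Abe and Long 1999).
- That VCG lies in the core under substitutes is due to Ausubel and Milgrom (2002). Lemma 3 is a version of their submodularity result with perturbed prices.
- Theorem 2 adapts the Pareto frontier argument of Lattimore (2015).
- Theorem 3 combines the maximal-domain idea of Gul and Stacchetti (1999) with a testing argument like that of Kandasamy et al.

The main new ingredient is a price schedule that only rises over time, which makes the missing samples irrelevant.

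## System Model & Problem Formulation

### System Model

A platform coordinates users $[N]=\{1,\dots,N\}$ on arms $[M]$ over a known number $T$ of slots.

**Arm model.** In slot $t$, arm $m$ has $D_{t,m}\ge1$ units of resource. If $n$ users pull it, $\min\{n,D_{t,m}\}$ units are used. Each used unit yields a publicly observed reward with mean $\mu_m\in[0,1]$. Rewards are sub-Gaussian with variance proxy $1/4$, as all $[0,1]$-valued rewards are. All resources and rewards are independent, with unknown laws that depend only on the arm.

We may assume $D_{t,m}\le N$. Write $P_{m,j}=\mathbb P[D_{t,m}\ge j]$. Our mechanism needs to see $D_{t,m}$ only when arm $m$ is pulled. Our lower bounds allow it to be revealed always.

A *realization* gives each arm an infinite IID list. Entry $s$ holds the arm's resource and unit rewards in the $s$-th slot in which it is pulled. Drawing these lists in advance does not change the law of the outcome.

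**User model.** User $i$ has a public number $\kappa_i\ge1$ of plays and pulls a set of at most $\kappa_i$ arms per slot. Put $K_S=\sum_{i\in S}\kappa_i$ and $K=K_{[N]}$. Pulling the set $A$ costs $c_i(A)\in\mathbb R\cup\{\infty\}$. This function is private, is finite somewhere, and is infinite when $|A|>\kappa_i$. Either $c_i(\emptyset)=0$, and the user may stay idle, or $c_i(\emptyset)=\infty$.

**Definition 1** (Kelso and Crawford 1982). *For $w\in\mathbb R^M$, let $\mathcal D(w)$ be the family of sets maximizing $\sum_{m\in A}w_m-c(A)$. The cost $c$ has the* (gross) substitutes *property if, whenever $w'\le w$ and $A\in\mathcal D(w)$, some set in $\mathcal D(w')$ contains $\{m\in A:w'_m=w_m\}$.*

Every one-play cost has this property. The model of Chen and Xie is the case $\kappa_i=1$ with no idling. Additive costs under a matroid constraint are another example. Except in Theorem 3, all costs and reports are of the above form and have the substitutes property.

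### The Decision Problem

If each user $i\in S$ pulls $A_i$, and $n_m$ of them pull arm $m$, the expected utility of the slot is
$$\sum_m\sum_{j\le n_m}\mu_mP_{m,j}-\sum_{i\in S}c_i(A_i).$$
Let $\mathrm{OPT}(S)$ be its maximum. With known parameters, the VCG payoff of user $i$ per slot is
$$u_i^*=\mathrm{OPT}([N])-\mathrm{OPT}([N]\setminus\{i\}).$$

Each user reports a cost function once, before the first slot, and then follows its assignments. The platform collects the rewards and pays wages. (Since rewards are public, users could equally keep them and have them deducted from their wages.) The payoff $\Phi_i$ of user $i$ is its total wage minus its total true cost. The payoff $\Phi_0$ of the platform is the total reward minus all wages. Under truthful reports, the regret is
$$R_T=T\cdot\mathrm{OPT}([N])-\mathbb E\Big[\sum_{i=0}^N\Phi_i\Big].$$

**Definition 2.** *A mechanism is* truthful *if reporting $c_i$ maximizes $\Phi_i$ for every realization and all reports of the others. It is* individually rational *if a truthful user who may stay idle always has $\Phi_i\ge0$. It has* subsidy $B$ *if $\mathbb E\Phi_0\ge-B$ on every instance.*

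In a truthful mechanism, the payoff from the true report stochastically dominates the payoff from any other report. This holds whatever the user believes about the arms.

## The Offline Market Problem

### Block Market Representation

Fix a block of $G$ slots. For $S\subseteq[N]$ and $n\in\mathbb Z^M$, let $v_S(n)$ be minus the least reported cost at which the users in $S$ produce the load vector $n$ in one slot. It is $-\infty$ if they cannot. For the block, put
$$V_S(x)=\max\Big\{\sum_{t=1}^Gv_S(n_t):\sum_{t=1}^G n_t=x\Big\}.$$

We use two known facts. Let $e_m$ be the $m$-th unit vector, and let $e_0=0$. A function $F:\mathbb Z^M\to\mathbb R\cup\{-\infty\}$ is *M♮-concave* if it has the following exchange property. Whenever $F(x)$ and $F(y)$ are finite and $y_m>x_m$, there is an $m'$, either $0$ or with $y_{m'}<x_{m'}$, such that
$$F(y)+F(x)\le F(y-e_m+e_{m'})+F(x+e_m-e_{m'}).\tag{1}$$
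First, $c$ has the substitutes property if and only if $-c$ is M♮-concave on $\{0,1\}^M$ (Fujishige and Yang 2003; Murota 2016). Second, sup-convolution preserves M♮-concavity for functions with bounded domains (Murota 2003, Chapter 6). Hence $v_S$ and $V_S$ satisfy (1).

A *ladder* $\pi$ gives the $r$-th pull of arm $m$ in the block a real price $\pi_m(r)$, non-increasing in $r$. Define
$$\pi[x]=\sum_m\sum_{r=1}^{x_m}\pi_m(r),\qquad W(S,\pi)=\max_x\{V_S(x)+\pi[x]\}.$$
A maximizer is a *solution* of the market $(S,\pi)$. The *true ladder* is $\rho_m(r)=\mu_mP_{m,\lceil r/G\rceil}$. A schedule for the block is *balanced* if the loads of each arm in any two slots differ by at most one.

**Lemma 1.** *Every finite value $V_S(x)$ is attained by a balanced schedule. Such a schedule pulls arm $m$ in $\min\{x_m,G\}$ slots and has expected reward $\rho[x]$. Under truthful reports, $W(S,\rho)=G\cdot\mathrm{OPT}(S)$.*

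Lemma 1 lets us describe a block by its total loads alone. All proofs are in the appendix.

### Comparing Markets

**Lemma 2.** *Let $\pi'\le\pi$ be ladders. Let $x$ solve $([N],\pi')$ and let $y$ solve $(S,\pi)$. If $x_m<y_m$, then $\pi'_m(x_m+1)\le\pi_m(y_m)$.*

Lemma 2 says that removing users, or raising the prices of other arms, cannot push an arm past a strict drop in its own ladder.

**Lemma 3.** *Let $S\subseteq S'$, $i\notin S'$ and $\eta\ge0$. If the ladders satisfy $\pi\ge\pi'-\eta$ entrywise, then*
$$W(S\cup\{i\},\pi)-W(S,\pi)\ \ge\ W(S'\cup\{i\},\pi')-W(S',\pi')-\eta\kappa_iG.$$

Lemma 3 says that a user contributes more to a smaller market. It also says that a price error lowers her contribution only in proportion to her own number of plays.

### Computing Schedules and Wages

**Algorithm 1:** `OffBlockVCG`$(\pi)$

1. Find a solution $x$ of $([N],\pi)$ and a balanced schedule attaining $V_{[N]}(x)$.
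2. Set the wage of user $i$ to its reported cost of the schedule plus $W([N],\pi)-W([N]\setminus\{i\},\pi)$.

For one-play users, computing $W$ is the matching problem of Chen and Xie with $G$ copies of each user. In general, take one binary variable per user, slot and arm. The negated costs form one M♮-concave function of these variables. The prices, load caps and balance constraints are laminar and form another. Valuated matroid intersection (Murota 1996) maximizes their sum in time polynomial in $M$, $N$ and $G$, given cost oracles and one finite-cost set per user.

## The Online Learning Problem

### Parameter Estimation

Put $\Lambda=\lceil4\ln(3MKT)\rceil$ and $s_h=\Lambda4^h$. Let $\hat\mu_{m,h}$ be the average reward of the first unit over the first $s_h$ entries of arm $m$'s list. Define $a_{m,0}=0$ and, for $h\ge1$,
$$a_{m,h}=\text{the point of }[a_{m,h-1},\,a_{m,h-1}+2^{-h}]\text{ nearest to }\hat\mu_{m,h}-2^{-h-1}.$$
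For $j\ge2$, define $q_{m,j,h}$ by the same recursion from the frequency of $\{D\ge j\}$ in those entries. Put $q_{m,1,h}=1$. We call these the *level-$h$ estimates*. Level $0$ needs no samples.

For $2^\ell\le G$, define the ladder of phase $\ell$ by
$$\pi^\ell_m(r)=\begin{cases}a_{m,h}+2^{1-h},\quad h=\lceil\log_2r\rceil,&r\le2^\ell,\\[2pt] a_{m,\ell}\;q_{m,\lceil r/G\rceil,\ell},&r>2^\ell.\end{cases}\tag{2}$$
The first $2^\ell$ pulls are priced optimistically, with a bonus of order $1/r$ for pull $r$. They keep their coarse estimates even when finer ones exist. All later pulls are priced pessimistically.

Write $\beta^\ell_m(r)=2^{1-\lceil\log_2r\rceil}\,\mathbb I\{r\le2^\ell\}$ for the bonus. It sums to $\ell+2$ on each arm.

**Lemma 4.** *Consider the phases with $2^\ell\le\sqrt T\le G$. For every realization:*

*(a) $\pi^\ell$ is a ladder with values in $[0,2]$;*

*(b) if $h<\ell$, then $\pi^h\le\pi^\ell$ and $\pi^\ell_m(2^h+1)<\pi^h_m(2^h)$.*

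*Moreover, with probability at least $1-1/(4KT)$, all these phases satisfy*
$$\rho-2^{1-\ell}\le\pi^\ell\le\rho+\beta^\ell.\tag{3}$$

The ladder $\pi^\ell$ is a function of the realization alone, so no report can influence it. The difficulty is that the platform has seen only part of it, and which part does depend on the reports.

### Online Learning Mechanism

**Algorithm 2:** `OnLinVCG`$(G)$, for an integer $G\ge\sqrt T$

1. Collect the reports. Divide the horizon into $\lfloor T/G\rfloor$ blocks of $G$ slots.
2. For $\ell=0,1,\dots$, while blocks remain:
   - For each arm $m$, let $h_m\le\ell$ be the highest level whose estimates can be computed from past observations.
   - Run `OffBlockVCG`$(\pi^\ell)$, adding to every market the cap $x_m\le2^{h_m}$ for each arm with $h_m<\ell$.
   - Use the resulting schedule and wages in each of the next $4\Lambda2^\ell$ blocks, or in all remaining blocks if there are fewer.
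3. In the fewer than $G$ leftover slots, assign each user a cheapest reported set and pay no wages.

The caps ensure that only observed prices are used. A phase $\ell\ge1$ starts only if $4\Lambda(2^\ell-1)<T/G$. Hence every phase that is reached has $2^\ell\le\sqrt T$, as Lemma 4 requires. The total running time is polynomial in $M$, $K$ and $T$.

**Lemma 5.** *For every realization, all reports, every phase $\ell$ and every $S\subseteq[N]$, all solutions of the uncapped market $(S,\pi^\ell)$ satisfy the caps.*

Lemma 5 is the key step. An arm that receives fewer than $2^h$ pulls per block in phase $h$ never again receives more than $2^h$, in any sub-market. Its finer estimates are therefore never needed. Any other arm has been sampled enough to reveal level $h+1$. So the mechanism behaves exactly as if it knew the whole ladder.

To state the guarantees, put
$$J=2+\log_2T,\qquad B_G=MJT/G+1,\qquad C_G=5\Lambda JG.$$

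**Theorem 1.** *For substitutes costs and any integer $G\ge\sqrt T$, `OnLinVCG` has the following properties.*

1. *It is truthful and individually rational. Both properties hold for the payoff of each block separately.*
2. *Under truthful reports, every $S\subseteq[N]$ satisfies*
$$\mathbb E\Big[\Phi_0+\sum_{i\in S}\Phi_i\Big]\ge T\cdot\mathrm{OPT}(S)-B_G-K_SC_G.$$
*In particular, the subsidy is at most $B_G$, and $R_T\le B_G+KC_G$.*
3. *Under truthful reports, with probability at least $1-1/(4KT)$, all users satisfy*
$$-\kappa_iC_G\le\Phi_i-Tu_i^*\le B_G.$$
*Moreover, $\mathbb E|\Phi_i-Tu_i^*|\le B_G+\kappa_iC_G$.*

Part 2 is approximate core stability. A coalition that left with the platform would gain at most $B_G+K_SC_G$, even if it were told all the parameters.

Part 3 says that the cost of learning is shared. Take $K\le M$ and $G=\lceil\sqrt{MT/K}\rceil$. With high probability, a one-play user falls short of her VCG payoff by only $\tilde O(\sqrt{MT/K})$. A lone learner has minimax regret of order $\sqrt{MT}$.

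Define
$$\mathcal R(B)=\min\big\{KT,\ MKT/B+\sqrt{MKT}+K\sqrt T\big\}.$$

**Corollary 1.** *Let $B\ge2$ and $G=\lceil\max\{\sqrt T,\sqrt{MT/K},2MJT/B\}\rceil$. Then the subsidy is at most $B$. The regret, the shortfall of every coalition in part 2, and every $\mathbb E|\Phi_i-Tu_i^*|$ are $O(\mathcal R(B)\log^3(3MKT))$.*

## Limits of Learning Mechanisms

**Impact of the subsidy.** The next theorem shows that Corollary 1 is tight up to its logarithmic factor. It does not assume truthfulness.

**Theorem 2.** *Let $M\ge2$ and $B>0$, and consider $K$ one-play users who may stay idle. Suppose that a mechanism, possibly randomized and told the costs, has $\mathbb E\Phi_0\ge-B$ and $\mathbb E\Phi_i\ge0$ for all users on every instance. Then its worst-case regret is at least $\alpha\mathcal R(B)$, for an absolute constant $\alpha>0$.*

Halving the subsidy thus doubles the optimal regret, up to logarithms, throughout the range $M\le B\le\sqrt{M\min\{M,K\}T}$.

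**Impact of complementarity.** An *additive shift* of a cost $f$ is a cost $A\mapsto f(A)+\sum_{m\in A}d_m$ with $d\in\mathbb R^M$.

**Theorem 3.** *Let $f$ be any cost function without the substitutes property. There are a constant $\delta>0$, a user 1 whose cost is an additive shift of $f$, and a one-play user 2 such that the following holds for every $T$. Every mechanism, even one told the costs, has an instance with these two users on which*
$$R_T\ge T^{2/3}\qquad\text{or}\qquad\mathbb E|\Phi_2-Tu_2^*|\ge\delta T^{2/3}/8.$$

With complements, removing a user can bring into use an arm that is strictly suboptimal in the real market. The VCG payoff then depends on a mean that is expensive to learn.

## Conclusion

With fixed substitutes costs and public rewards, the collaboration assumed in user-centric selection can be made voluntary and truthful while losing only logarithmic factors. `OnLinVCG` achieves this across the regret–subsidy frontier, and outside substitutes the VCG payoffs cannot be learned at the same rate. Our guarantees do not cover costs that are reported again over time, or joint misreports by several users. It remains open whether the logarithmic factors can be removed, and whether the same mechanism can be given logarithmic regret on easy instances.

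## Appendix: Proofs

Throughout, a price with arm index $m'=0$ is read as zero. For $S\subseteq S'$, the function $V_{S'}$ is the sup-convolution of $V_S$ and $V_{S'\setminus S}$. So every $x$ with $V_{S'}(x)$ finite has a *split*
$$x=x^1+x^2,\qquad x^1,x^2\ge0,\qquad V_{S'}(x)=V_S(x^1)+V_{S'\setminus S}(x^2).$$

### Proof of Lemma 1

Among the sequences $(n_t)$ attaining $V_S(x)$, choose one minimizing $\sum_t\|n_t\|_2^2$. Suppose that $n_{s,m}\ge n_{t,m}+2$. Apply (1) to $v_S$ with $y=n_s$ and $x=n_t$. The value does not fall. The sum of squares falls in coordinate $m$ and does not rise in coordinate $m'$. This is a contradiction, so the sequence is balanced.

Write $x_m=Gk+p$ with $0\le p<G$. Arm $m$ has load $k+1$ in $p$ slots and load $k$ in the others. It is therefore pulled in $\min\{x_m,G\}$ slots, and its expected reward is
$$G\sum_{j\le k}\mu_mP_{m,j}+p\,\mu_mP_{m,k+1}=\sum_{r\le x_m}\rho_m(r).$$
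Thus $V_S(x)+\rho[x]$ is the utility of a schedule and is at most $G\cdot\mathrm{OPT}(S)$. Repeating an optimal profile $G$ times gives equality. ∎

### Proof of Lemma 2

Split $x=x^1+x^2$ with $S'=[N]$. Since $x^1_m<y_m$, property (1) gives an $m'$ such that
$$0\le[V_S(y-e_m+e_{m'})-V_S(y)]+[V_S(x^1+e_m-e_{m'})-V_S(x^1)].$$
By optimality of $y$, the first bracket is at most $\pi_m(y_m)-\pi_{m'}(y_{m'}+1)$. The second is at most $V_{[N]}(x+e_m-e_{m'})-V_{[N]}(x)$. By optimality of $x$, this is at most $\pi'_{m'}(x_{m'})-\pi'_m(x_m+1)$.

If $m'\ne0$, then $y_{m'}+1\le x^1_{m'}\le x_{m'}$, and so $\pi'_{m'}(x_{m'})\le\pi_{m'}(y_{m'}+1)$. In either case, $0\le\pi_m(y_m)-\pi'_m(x_m+1)$. ∎

### Proof of Lemma 3

For integer vectors $z\ge0$, define
$$H(z)=\max_y\{V_S(y)+\pi[y+z]\},\qquad H'(z)=\max_x\{V_{S'}(x)+\pi'[x+z]\}.$$
We claim that
$$H(z+e_m)-H(z)\ge H'(z+e_m)-H'(z)-\eta.\tag{4}$$

Let $y$ attain $H(z)$, and let $x$ attain $H'(z+e_m)$, with split $x=x^1+x^2$. Put $Y=y+z$ and $X=x+z+e_m$. If $y_m\le x^1_m$, set $m'=m$. Otherwise, take $m'$ from (1) applied to $V_S$ at $y$ and $x^1$.

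In both cases, $\tilde y=y-e_m+e_{m'}$ and $\tilde x=x+e_m-e_{m'}$ satisfy
$$V_S(\tilde y)+V_{S'}(\tilde x)\ge V_S(y)+V_{S'}(x),$$
and $Y_{m'}<X_{m'}$ unless $m'=0$. Also, $\tilde y+z+e_m=Y+e_{m'}$ and $\tilde x+z=X-e_{m'}$. Using $\tilde y$ in $H(z+e_m)$ and $\tilde x$ in $H'(z)$ gives
$$H(z+e_m)+H'(z)\ge H(z)+H'(z+e_m)+\pi_{m'}(Y_{m'}+1)-\pi'_{m'}(X_{m'}).$$
The last difference is at least $-\eta$, because $\pi$ is non-increasing. This proves (4).

Summing (4) along a path from $0$ to $z$ gives $H(z)-H(0)\ge H'(z)-H'(0)-\eta\|z\|_1$. Now
$$W(S\cup\{i\},\pi)-W(S,\pi)=\max_z\{V_{\{i\}}(z)+H(z)-H(0)\},$$
and the same identity holds for $S'$, $\pi'$ and $H'$. The lemma follows, since $\|z\|_1\le\kappa_iG$ whenever $V_{\{i\}}(z)$ is finite. ∎

### Proof of Lemma 4

By construction, the intervals $[a_{m,h},a_{m,h}+2^{-h}]$ are nested in $[0,1]$. The same holds for $q_{m,j,h}$ with $j\ge2$. Hence $a$ and $q$ are non-decreasing in $h$, and
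$$a_{m,h+1}+2^{-h}\le a_{m,h}+2^{-h-1}+2^{-h}<a_{m,h}+2^{1-h}.\tag{5}$$
The recursion is monotone in both the previous estimate and the empirical frequency, so $q_{m,j,h}$ is non-increasing in $j$. Together with (5), this proves (a). Inequality (5) is also the strict inequality in (b).

Next compare $\pi^h$ with $\pi^{h+1}$. They agree for $r\le2^h$. For $2^h<r\le2^{h+1}$, the price rises from $a_{m,h}$ to $a_{m,h+1}+2^{-h}$. For larger $r$, both factors in (2) are non-negative and non-decreasing in $h$. This completes (b).

A level-$h$ average misses its mean by more than $2^{-h-1}$ with probability at most
$$2\exp(-2s_h4^{-h-1})=2e^{-\Lambda/2}.$$
There are at most $MKT$ relevant averages. So, with probability at least $1-2/(9MKT)\ge1-1/(4KT)$, none misses.

On this event, we show by induction that $a_{m,h}\in I_h:=[\mu_m-2^{-h},\mu_m]$. This is clear for $h=0$. For $h\ge1$, the point being projected lies in $I_h$. By the induction hypothesis, the interval onto which it is projected meets $I_h$. Hence the projection lies in $I_h$. Likewise, $q_{m,j,h}\in[P_{m,j}-2^{-h},P_{m,j}]$.

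For $r\le2^\ell\le G$, we have $\rho_m(r)=\mu_m\le\pi^\ell_m(r)\le\mu_m+\beta^\ell_m(r)$. For $r>2^\ell$, we have $0\le\mu_mP_{m,j}-a_{m,\ell}q_{m,j,\ell}\le2^{1-\ell}$, where $j=\lceil r/G\rceil$. This is (3). ∎

### Proof of Lemma 5

We use induction on $\ell$. Phase $0$ has no caps. Assume the claim for all earlier phases, so that each of them played a solution of its uncapped market.

Let $y$ solve $(S,\pi^\ell)$. Suppose that some arm has $h:=h_m<\ell$ and $y_m>2^h$. Let $x$ be the solution of $([N],\pi^h)$ played in phase $h$. If $x_m<2^h$, then Lemma 2 applies, because $\pi^h\le\pi^\ell$. It gives
$$\pi^h_m(2^h)\le\pi^h_m(x_m+1)\le\pi^\ell_m(y_m)\le\pi^\ell_m(2^h+1),$$
which contradicts Lemma 4(b). Hence $x_m\ge2^h$.

By Lemma 1, arm $m$ was pulled in at least $2^h$ slots of each of the $4\Lambda2^h$ blocks of phase $h$. This revealed at least $\Lambda4^{h+1}=s_{h+1}$ entries of its list. Therefore $h_m\ge h+1$, a contradiction. ∎

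### Proof of Theorem 1

By Lemma 5, the caps change neither solutions nor values, so we ignore them.

*Part 1.* Fix a realization and a block of phase $\ell$, and write $\pi=\pi^\ell$. Suppose that the reports lead to a schedule with loads $x$. The payoff of user $i$ in the block is
$$\big(\pi[x]-\text{reported costs of the others}-\text{true cost of }i\big)-W([N]\setminus\{i\},\pi).$$
Neither $\pi$ nor the last term depends on her report. A true report makes the mechanism maximize the bracket over all schedules, so it is optimal. Her payoff is then
$$\varphi_i=W([N],\pi)-W([N]\setminus\{i\},\pi),$$
which is non-negative if she may stay idle. In the leftover slots, a true report gives her a cheapest set, so both properties hold there too.

*Part 2.* Let the reports be true. Replacing each slot's reward by its conditional mean does not change expected payoffs. By Lemma 1, the platform then receives
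$$\varphi_0=V_{[N]}(x)+\rho[x]-\sum_i\varphi_i$$
in the block. Add the users outside $S$ one at a time and apply Lemma 3 with $\pi'=\pi$ and $\eta=0$. This gives $\sum_{i\notin S}\varphi_i\le W([N],\pi)-W(S,\pi)$. Therefore
$$\varphi_0+\sum_{i\in S}\varphi_i\ge W(S,\pi)-(\pi[x]-\rho[x]).\tag{6}$$

When (3) holds, the right side of (6) is at least
$$G\cdot\mathrm{OPT}(S)-2^{1-\ell}K_SG-M(\ell+2).$$
For every realization it is at least $G\cdot\mathrm{OPT}(S)-3KG$, because $\rho-1\le\pi\le\rho+2$. In a leftover slot the shortfall is at most $K_S$, because users take their cheapest sets and each play adds between $0$ and $1$ to the expected reward.

There are at most $J/2$ phases, and $\ell+2\le J$ in each. Summing over blocks,
$$\sum M(\ell+2)\le\frac{MJT}{G},\qquad G+\sum2^{1-\ell}G\le G+\frac J2\cdot8\Lambda G\le C_G.\tag{7}$$
The event that (3) fails adds at most $3KT/(4KT)<1$ to the expected shortfall. This proves the inequality. Taking $S=\emptyset$ and $S=[N]$ bounds the subsidy and the regret.

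*Part 3.* Apply Lemma 3 with $S=S'=[N]\setminus\{i\}$. When (3) holds, comparing $\pi$ with $\rho$ gives
$$\varphi_i\ge Gu_i^*-2^{1-\ell}\kappa_iG.$$
Comparing the ladder $\rho+\beta^\ell$ with $\pi$, with $\eta=0$, gives
$$\varphi_i\le W([N],\rho+\beta^\ell)-W([N]\setminus\{i\},\rho+\beta^\ell)\le Gu_i^*+M(\ell+2).$$
In a leftover slot her payoff is $-\min_Ac_i(A)$, which lies in $[u_i^*-\kappa_i,u_i^*]$. Now (7) gives the high-probability bounds.

For every realization, Lemma 3 with $\eta=2$, used in both directions, gives $|\Phi_i-Tu_i^*|\le2\kappa_iT$. So the failure event contributes at most $1/2$ to the expectation. ∎

### Proof of Corollary 1

The choice of $G$ gives $B_G\le B/2+1\le B$ and $B_G\le J\sqrt{MKT}+1$. It also gives
$$KC_G\le5\Lambda JK\big(1+\sqrt T+\sqrt{MT/K}+2MJT/B\big).$$
Finally, the preceding proof bounds the regret, the shortfalls and the payoff errors by $3KT$. ∎

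### Proof of Theorem 2

We use the chain rule for relative entropy (Lattimore and Szepesvári 2020, Lemma 15.1) and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For Bernoulli laws,
$$\mathrm{kl}(\tfrac12,\tfrac12+\theta)=-\tfrac12\ln(1-4\theta^2)\le4\theta^2\qquad(0\le\theta\le\tfrac14).$$

Let $\bar R$ be the worst-case regret. Put $B'=\min\{B,\bar R\}$ and $\Delta=\min\{1/8,\,M/(128B')\}$. Give every arm $K$ units of resource, and let every pull cost $1/2+\Delta$. In instance $0$, all rewards are Bernoulli$(1/2)$. In instance $m$, the mean of arm $m$ is raised to $1/2+2\Delta$. Let $n_m$ be the total number of pulls of arm $m$.

In instance $0$, the expected total payoff is $-\Delta\sum_m\mathbb E_0n_m$. It is at least $-B$ by assumption. It is also at least $-\bar R$, since idling is optimal. So the least-pulled arm $m$ has
$$\mathbb E_0n_m\le\min\{B'/(\Delta M),\ KT/2\}.$$
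The relative entropy between instances $0$ and $m$ is at most $16\Delta B'/M\le1/8$. Thus $\mathrm{TV}\le1/4$ and $\mathbb E_mn_m\le3KT/4$.

In instance $m$, every play that does not pull arm $m$ loses at least $\Delta$. Hence
$$\bar R\ge\Delta KT/4=\min\{KT/32,\ MKT/(512B')\}.$$
Using $B'\le B$ and $B'\le\bar R$ in turn gives the terms $MKT/B$ and $\sqrt{MKT}$, each truncated at order $KT$.

It remains to prove the term $K\sqrt T$ for $K\ge2$. Make only one arm available, with reward $1$ and cost $1/2$. Its resource is $K$ with probability $1/2\pm\epsilon$ and is $1$ otherwise, where $\epsilon=1/(8\sqrt T)$. A load $n\ge1$ has utility $1/2\pm\epsilon(n-1)$.

The two instances have relative entropy at most $32\epsilon^2T=1/2$, so $\mathrm{TV}\le1/2$. Let $\xi\in[0,1]$ be the time average of $(n-1)^+/(K-1)$. The two regrets sum to at least
$$\epsilon(K-1)T\,\big(\mathbb E_+[1-\xi]+\mathbb E_-[\xi]\big)\ge\epsilon(K-1)T/2.$$
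Hence $\bar R\ge K\sqrt T/64$. The largest of the three bounds is $\Omega(\mathcal R(B))$. ∎

### Proof of Theorem 3

*A pair of complementary arms.* Since $f$ violates Definition 1, there are $w'\le w$ and $A\in\mathcal D(w)$ such that no set in $\mathcal D(w')$ contains $Z=\{m\in A:w'_m=w_m\}$. Add to both $w$ and $w'$ the same small vector, positive on $A$ and negative elsewhere. Then $\mathcal D(w)=\{A\}$, and $\mathcal D(w')$ can only shrink.

Move from $w$ to $w'$ by lowering one coordinate at a time. For a generic choice of the small vector, the best set is unique before and after each step. In some step, an arm $j\in Z$ belongs to the old best set $A_1$ but not to the new best set $A_2$. Let $k$ be the coordinate lowered in this step. Then $k\ne j$. Since the best set changed, $k\in A_1\setminus A_2$.

Throughout this step, $A_1$ is uniquely best among the sets containing $k$, and $A_2$ is uniquely best among the other sets. So at some point $w^0$ of the step,
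$$g(A):=\sum_{m\in A}w^0_m-f(A)$$
attains its maximum $g^*$ exactly at $A_1$ and $A_2$. Choose $\delta\in(0,1/4]$ such that $g\le g^*-\delta$ on all other sets.

*The instances.* Every arm has one unit of resource. User 1 has cost
$$c_1(A)=-g(A)-\delta\,\mathbb I\{k\in A\}+|A|/2,$$
which is an additive shift of $f$. User 2 can stay idle or pull arm $k$, both at no cost. Rewards are Bernoulli$(1/2)$, except that $\mu_j=1/2+\theta$, where $\theta\in\{0,\epsilon\}$ and $\epsilon=\delta T^{-1/3}/2$.

Alone, user 1 does best with $A_1$, so $\mathrm{OPT}(\{1\})=g^*+\delta+\theta$. With both users present and user 1 pulling $A$, the best utility is
$$g(A)+\theta\,\mathbb I\{j\in A\}+\begin{cases}\delta,&k\in A,\\1/2,&k\notin A.\end{cases}$$
This equals $g^*+1/2$ at $A_2$, and it is at most $g^*+1/2$ whenever $j\notin A$. It is at most $g^*+1/2-\delta+\theta$ whenever $j\in A$. Thus $\mathrm{OPT}(\{1,2\})=g^*+1/2$ and $u_2^*=1/2-\delta-\theta$. When $\theta=0$, each pull of arm $j$ adds at least $\delta$ to the regret.

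*Testing.* Suppose that $R_T<T^{2/3}$ when $\theta=0$. Then arm $j$ is pulled at most $T^{2/3}/\delta$ times in expectation. The relative entropy between the two instances is at most $4\epsilon^2T^{2/3}/\delta=\delta\le1/4$, so $\mathrm{TV}\le1/2$.

The payoff $\Phi_2$ is a function of the transcript, and the two targets $Tu_2^*$ differ by $\epsilon T$. The two expected absolute errors therefore sum to at least $\epsilon T(1-\mathrm{TV})\ge\epsilon T/2$. One of them is at least $\epsilon T/4=\delta T^{2/3}/8$. ∎
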